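\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}^{\alpha}}
\newcommand{\I}{I^{\alpha}}
\newcommand{\G}{\mathcal{G}_{\delta}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sg}{sg}

\title{Convex Backstepping and Forwarding: Smooth Global Stabilization
of Fractional-Order Nonlinear Systems without a Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backstepping relies on the chain rule, which the Caputo derivative does not obey. We show that backstepping and forwarding can both be carried out so that the Lyapunov function stays convex in the original state, and then no chain rule is needed. It follows that every smooth strict-feedback system with nonvanishing control coefficients, and every smooth strict-feedforward system with stabilizable linearization, admits one smooth, memoryless, time-invariant feedback that makes the origin globally Mittag-Leffler stable for all commensurate orders $\alpha\in(0,1]$. No growth condition is imposed. An adaptive version regulates strict-feedback systems of unknown order with a bounded matched disturbance and uncertain terms that vanish at the origin and are bounded by unknown multiples of known functions. We also prove a converse. Asymptotic stability from a compact convex set of histories, robustly with respect to the memory kernel and to small disturbances, is equivalent to the existence of a convex Lyapunov function on a sublevel set containing that set. In a planar example, the usual chain-rule law with exact parameters has a finite escape time at every order $\alpha<1$, and one additional factor makes it globally stabilizing.
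\end{abstract}

\section{Introduction}

Fractional derivatives model systems whose evolution depends on their entire past, such as viscoelastic materials and anomalous diffusion \cite{podlubny,diethelm}. For integer-order nonlinear systems, global stabilizers are built recursively by backstepping \cite{kkk} and forwarding \cite{mp,sjk}. Backstepping needs the derivative of each virtual control, which the chain rule supplies. There is no such rule at fractional order \cite{tarasov}, and this is the main obstacle to recursive design for fractional systems.

Several ways around it have been tried. The fractional derivative of the virtual control can be inserted in the next control \cite{ding}. The controller then has memory, depends on the order, and needs repeated fractional derivatives to exist and stay bounded. The derivative can be approximated by a fuzzy system \cite{liu} or a tracking differentiator \cite{sheng}, which leaves an approximation error to be controlled. Gain scaling covers triangular systems that are linear or grow linearly \cite{zhang,benali}. Li, Wen and Zou \cite{lwz}, whose paper is our starting point, aim at a smooth global design. They apply the ordinary chain rule and assume that the resulting remainder is bounded. This remainder depends on the closed-loop trajectory, so its boundedness is part of what has to be proved. We know of no earlier proof that a general strict-feedback Caputo system can be globally stabilized by smooth time-invariant state feedback, even when the model is known exactly.

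The available substitute for the chain rule is the inequality $\D V(x)\le\nabla V(x)\cdot\D x$. It holds for quadratic $V$ \cite{aguila} and, more generally, for convex $V$ \cite{chen,tuan,gomoyunov}, and it is the usual entry to the fractional Lyapunov method \cite{lcp,shi}. The Lyapunov function of classical backstepping is quadratic in the error coordinates, but in general it is not convex in the state. Convexity is a real restriction: some globally asymptotically stable vector fields have no smooth convex Lyapunov function \cite{js}. Convex control Lyapunov functions are also sought in numerical synthesis \cite{villanueva}, but we know of no existence theorem for them that covers the triangular classes.

We prove such a theorem. The idea comes from the smooth sign $z/\sqrt{z^2+\epsilon^2}$, used in \cite{zuo,lwz} to reject disturbances. We use its primitive as the Lyapunov term of the virtual error $z$. Since its slope is bounded, the loss of convexity caused by the virtual control is bounded independently of $z$, and the preceding Lyapunov function can absorb it. The results are as follows.
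\begin{enumerate}
\item Stabilizability with a convex Lyapunov function is preserved by backstepping, for which the converse also holds, and by forwarding when the linearization is stabilizable (Theorem~\ref{th:rec}). Hence one smooth static feedback globally Mittag-Leffler stabilizes a system built by these operations, for all commensurate orders in $(0,1]$ (Theorem~\ref{th:main}).
\item For strict-feedback systems with a bounded matched disturbance and uncertain terms as in Assumption~\ref{as}, a smooth controller with one adaptive gain keeps all signals bounded and drives the state to zero. It does not use the order (Theorem~\ref{th:ad}).
\item On compact convex sets of histories, convex Lyapunov functions characterize the stability that is robust to an uncertain memory kernel and small disturbances (Theorem~\ref{th:conv}). This property is therefore the same at all orders in $(0,1)$.
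\item For the second-order example of \cite{lwz} with exact parameters and no adaptation, the chain-rule law has a finite escape time at every order below one (Proposition~\ref{pr}).
\end{enumerate}

Some ingredients are borrowed. Lyapunov terms of linear growth occur in forwarding \cite{mp} and in backstepping with bounded controls \cite{mi}. Rescaling a Lyapunov function and separating a parameter from the state follow \cite{st,lq}. Convexity is known to characterize robust stability of linear inclusions \cite{molchanov} and is tied to invariance under diffusion \cite{ccs}. Converse theorems of a different kind, for the exact Caputo derivative, are given in \cite{gallegos}.

Section~\ref{s:pre} contains preliminaries and the problems. Sections~\ref{s:design} and~\ref{s:ad} give the static and adaptive designs. Section~\ref{s:conv} proves the converse, Section~\ref{s:ex} treats the example, and Section~\ref{s:end} concludes.

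\section{Preliminaries and Problem Formulation}\label{s:pre}

\subsection{Preliminaries}

Smooth means $C^\infty$, and $|\cdot|$ denotes the Euclidean norm and the norms induced by it.

\begin{definition}[\cite{podlubny,diethelm}]
For $0<\alpha\le1$, let
\[
\I w(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}w(s)\,ds,\qquad
\D x=\frac{d}{dt}I^{1-\alpha}\big(x-x(0)\big),
\]
where $I^0$ is the identity. A solution of $\D x=F(t,x)$ is a continuous function with $x=x(0)+\I F(\cdot,x)$.
\end{definition}

Suppose $F$ is measurable in $t$, and locally bounded and locally Lipschitz in $x$, locally uniformly in $t$. Then there is a unique maximal solution, and it is global unless it becomes unbounded in finite time. This also holds when the equations have different orders \cite[Ch.~12]{gls}. For $y\in C^1$ and $\alpha<1$, integration by parts gives
\begin{equation}\label{marchaud}
\Gamma(1-\alpha)\,\D y(t)=\frac{y(t)-y(0)}{t^\alpha}+\alpha\int_0^t\frac{y(t)-y(s)}{(t-s)^{1+\alpha}}\,ds .
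\end{equation}
For $\lambda>0$, put $e_\lambda(t)=E_\alpha(-\lambda t^\alpha)$ and $G_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$, where $E$ denotes the Mittag-Leffler functions. The solution of $\D y+\lambda y=\eta$ is $y=y(0)e_\lambda+G_\lambda*\eta$. Moreover \cite{podlubny,diethelm},
\begin{equation}\label{ml}
G_\lambda>0,\qquad \lambda\int_t^\infty G_\lambda=e_\lambda(t)\le1,\qquad e_\lambda(t)=O(t^{-\alpha}).
\end{equation}

The first lemma is the convexity inequality of \cite{chen,tuan,gomoyunov}, with a monotone dependence on time added.

\begin{lemma}\label{l:comp}
Let $x=x(0)+\I w$ on $[0,T]$, with $w$ bounded and measurable. Let $U(t,x)$ be $C^1$, convex in $x$ and nonincreasing in $t$. If $\nabla_xU\cdot w\le-\lambda U+\eta(t)$ almost everywhere along $x$, with $\eta$ bounded and measurable, then
\[
U(t,x(t))\le U(0,x(0))\,e_\lambda(t)+(G_\lambda*\eta)(t).
\]
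\end{lemma}

\begin{proof}
Put $y(t)=U(t,x(t))$. It suffices to prove, for every bounded measurable $w$, that
\begin{equation}\label{integ}
y\le y(0)e_\lambda+G_\lambda*(\nabla_xU\cdot w+\lambda y).
\end{equation}
If $w$ is smooth and vanishes near $0$, then $x,y\in C^1$. For $s<t$,
\[
y(t)-y(s)\le U(t,x(t))-U(t,x(s))\le\nabla_xU(t,x(t))\cdot(x(t)-x(s)).
\]
Thus $\D y\le\nabla_xU\cdot w$, by \eqref{marchaud} or, for $\alpha=1$, directly. This gives \eqref{integ}. A general $w$ is a bounded almost everywhere limit of such functions. The corresponding $x$ converge uniformly, and \eqref{integ} passes to the limit.
\end{proof}

A \emph{weight} is a smooth, convex, nondecreasing function $c:[0,\infty)\to[1,\infty)$. Every locally bounded function on $[0,\infty)$ lies below some weight. To a weight $c$ we associate the convex function $\rho(s)=s\,c(s)$, which satisfies
\begin{equation}\label{rho}
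\rho(0)=0,\qquad \rho'\ge c,\qquad \rho(s)\le s\rho'(s).
\end{equation}

\begin{definition}
A \emph{candidate} is a smooth function $V$ on $\R^n$ with $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V>0$ everywhere. It may depend smoothly on a parameter $k\ge0$, in which case $\nabla$ acts on $x$ only. We write $\ell_V$ for the least eigenvalue of $\nabla^2V$.

A candidate is a \emph{convex Lyapunov function} of rate $\lambda>0$ for $F$ if $\nabla V\cdot F\le-\lambda V$. A smooth system $f(x,u)$ with $f(0,0)=0$ is \emph{convexly stabilizable} if $f(x,\kappa(x))$ has a convex Lyapunov function for some smooth $\kappa$ with $\kappa(0)=0$.
\end{definition}

This definition does not involve $\alpha$. Quotients such as $|x|^2/V$ are set to zero at $x=0$.

\begin{lemma}\label{l:weight}
Let $V(x,k)$ be a candidate. Then $|x|^2/V$ is locally bounded, and $V\ge\min\{|x|,|x|^2\}/M(k)$ for some weight $M$. For each locally bounded $\gamma(x,k)$ there is a weight $c$ with $\gamma\le c(k)\,c(V)$. If there is no parameter, one can take $\gamma\le c(V)$.
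\end{lemma}

\begin{proof}
The first two claims follow from Taylor's formula and from $V(x,k)\ge|x|V(x/|x|,k)$ for $|x|\ge1$. Hence the sets $\{\max(k,V)\le s\}$ are compact. Choose $c(s)$ above the supremum of $\gamma$ on them. Then $\gamma\le c(\max(k,V))\le c(k)c(V)$.
\end{proof}

\begin{lemma}\label{l:scale}
Let $F$ be smooth with $F(0)=0$.

(i) If $F$ has a convex Lyapunov function of rate $\lambda$, it has one with $V\ge|x|^2$. For every $\alpha\in(0,1]$, all solutions of $\D x=F(x)$ are then global and satisfy
\begin{equation}\label{MLS}
|x(t)|^2\le V(x(0))\,E_\alpha(-\lambda t^\alpha),\qquad t\ge0 .
\end{equation}

(ii) Suppose a candidate $V$ satisfies $\nabla V\cdot F\le-\omega$, where $\omega$ is continuous, positive for $x\ne0$, and at least a positive multiple of $|x|^2$ near $0$. Then $F$ has a convex Lyapunov function.
\end{lemma}

\begin{proof}
(i) Choose $c(V)\ge2/\ell_V$. By \eqref{rho}, $\rho(V)$ has rate $\lambda$ and Hessian at least $2I$. Replace $V$ by it and apply Lemma~\ref{l:comp}.

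(ii) Choose $c(V)\ge V/\omega$ and put $\sigma(s)=s\exp\int_0^sc$. Then $\sigma$ is convex with $\sigma'\ge1$, so $\sigma(V)$ is a candidate. Also
\[
\nabla\sigma(V)\cdot F\le-\frac{\sigma'(V)V}{c(V)}=-\Big(\frac1{c(V)}+V\Big)\sigma(V)\le-\frac{\sigma(V)}{c(1)}.\qedhere
\]
\end{proof}

Estimate \eqref{MLS} is global Mittag-Leffler stability in the sense of \cite{lcp}.

\subsection{Problem Formulation}

Write $\bar x_i=(x_1,\dots,x_i)$. The first problem is to obtain \eqref{MLS} by a smooth feedback $u=\kappa(x)$ that does not depend on $\alpha$. We consider the strict-feedback system
\begin{equation}\label{SF}
\D x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad 1\le i\le n,\qquad x_{n+1}=u,
\end{equation}
and the strict-feedforward system
\begin{equation}\label{FF}
\D x_i=f_i(x_{i+1},\dots,x_n,u),\quad 1\le i\le n .
\end{equation}
All functions are smooth, $f_i(0)=0$, and the $g_i$ vanish nowhere.

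The second problem is to keep all signals bounded and obtain $x(t)\to0$ for the uncertain system
\begin{equation}\label{UP}
\D x_i=x_{i+1}+f_i(t,x)\quad(i<n),\qquad \D x_n=g(x)u+f_n(t,x)+d(t).
\end{equation}

\begin{assumption}\label{as}
In \eqref{UP}, the order $\alpha\in(0,1]$ is unknown, and $g$ is known, smooth and nowhere zero. The unknown $f_i$ and $d$ are measurable in $t$, and the $f_i$ are locally Lipschitz in $x$, uniformly in $t$. There are known smooth functions $\varphi_i>0$ and an unknown constant $\Theta$ with
\[
|f_i(t,x)|\le\Theta\,\varphi_i(\bar x_i)\,|\bar x_i|,\qquad |d(t)|\le\Theta .
\]
\end{assumption}

\begin{remark}
This covers the plant of \cite{lwz}, where $f_i=\phi_i\T(\bar x_i)\theta_i$, provided $\phi_i(0)=0$ for $i<n$. The constant $\phi_n\T(0)\theta_n$ is absorbed in $d$. The parameters may also vary boundedly in time.
\end{remark}

\section{Controller Design and Stability Analysis}\label{s:design}

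Throughout the paper,
\begin{equation}\label{h}
h(z)=\sqrt{1+|z|^2}-1,\qquad \nabla h(z)=\frac z{\sqrt{1+|z|^2}} .
\end{equation}
This is a candidate, with $|\nabla h|<1$, $z\cdot\nabla h\ge h$ and $|\nabla h|^2\le2h$.

In this section $V$ is a convex Lyapunov function of rate $\lambda$ for $f(x,\kappa(x))$. The variable $x$ may be absent, in which case $V=\kappa=0$ and $\lambda$ is arbitrary. We write $\dot W$ for the scalar product of $\nabla W$ with the closed-loop vector field. This is a function of the state, and no trajectory is differentiated.

\subsection{Convex Backstepping}

Consider
\begin{equation}\label{B}
\D x=f(x,y),\qquad \D y=q(x,y,u).
\end{equation}
Assume that $q$ is smooth and that $q(x,y,\psi(x,y,v))=v$ for some smooth $\psi$ with $\psi(0,0,0)=0$. Set $u=\psi(x,y,v)$ and $z=y-\kappa(x)$. Let $\kappa'$ and $\kappa''$ be the first and second derivatives of $\kappa$. By Lemma~\ref{l:weight}, choose a weight with $c(V)>|\kappa''|/\ell_V$, and define
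\begin{equation}\label{W}
W(x,y)=\rho(V(x))+h\big(y-\kappa(x)\big).
\end{equation}
The second derivative of $W$ in the direction $(\xi,\eta)$, with $\zeta=\eta-\kappa'\xi$, is
\begin{equation}\label{hess}
\begin{aligned}
&\rho'(V)\,\xi\T\nabla^2V\xi+\rho''(V)(\nabla V\cdot\xi)^2-\nabla h(z)\cdot\kappa''[\xi,\xi]+\zeta\T\nabla^2h(z)\zeta\\
&\qquad\ge\big(\rho'(V)\ell_V-|\kappa''|\big)|\xi|^2+\zeta\T\nabla^2h(z)\zeta .
\end{aligned}
\end{equation}
This is positive unless $\xi=\eta=0$, so $W$ is a candidate. The bound $|\nabla h|<1$ is essential here. With $|z|^2/2$ in place of $h$, the third term would be $-z\cdot\kappa''[\xi,\xi]$, which no function of $x$ can dominate.

Write $f(x,y)=f(x,\kappa(x))+N(x,y)z$, where $N=\int_0^1\partial_yf(x,\kappa(x)+sz)\,ds$. Choose
\begin{equation}\label{vB}
v=\kappa'(x)f(x,y)-\lambda z-\sqrt{1+|z|^2}\;\rho'(V)\,N\T\nabla V .
\end{equation}
This feedback is smooth and vanishes at the origin. Its last term cancels $\rho'(V)\nabla V\cdot Nz$ in $\dot W$. By \eqref{rho},
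\begin{equation}\label{decB}
\dot W=\rho'(V)\,\nabla V\cdot f(x,\kappa(x))-\lambda z\cdot\nabla h(z)\le-\lambda W .
\end{equation}

\subsection{Convex Forwarding}

Now consider
\begin{equation}\label{F}
\D x=f(x,u),\qquad \D y=q(x,u),
\end{equation}
with $q$ smooth and $q(0,0)=0$. Assume that the linearization at the origin is a stabilizable pair in the usual integer-order sense. Set $u=\kappa(x)+v$, and let $Ax+Bv$ and $A_1x+B_1v$ be the linear parts of the two right-hand sides. The quadratic terms of $\nabla V\cdot f(x,\kappa(x))\le-\lambda V$ show that $A$ is Hurwitz. Put
\[
z=y-A_1A^{-1}x,\qquad H=B_1-A_1A^{-1}B .
\]
Since this change of variables is linear, $\D z=Hv+r(x,v)$. Here $|r|\le\gamma_0(x)(|x|^2+|v|^2)$ for $|v|\le1$, with $\gamma_0$ locally bounded. The matrix $H\T$ is injective. Indeed, if $H\T p=0$, then $p\cdot z$ is conserved by the linearization, and stabilizability forces $p=0$.

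Choose a weight with $\gamma_0|x|^2\le\frac\lambda4c(V)V$, and let $W=\rho(V(x))+h(z)$. It is a candidate because $z$ is linear. For $|v|\le1$ there are locally bounded $\gamma_1,\gamma_2$ with
\[
\rho'(V)\,\big|\nabla V\cdot\big(f(x,\kappa+v)-f(x,\kappa)\big)\big|\le\gamma_1(x)|x||v|\le\tfrac\lambda4\rho'(V)V+\gamma_2(x)|v|^2 ,
\]
where the second inequality uses local boundedness of $|x|^2/V$. Given $0<\bar v\le1$, take a smooth $\varepsilon(x)>0$ with $\varepsilon(\gamma_0+\gamma_2)\le\frac12$ and $\varepsilon|H|\le\bar v$. Choose
\begin{equation}\label{vF}
v=-\varepsilon(x)H\T\nabla h(z).
\end{equation}
Then $|v|\le\bar v$ and
\begin{equation}\label{decF}
\dot W\le-\tfrac\lambda2\rho'(V)V+(\gamma_0+\gamma_2)|v|^2-\frac{|v|^2}{\varepsilon}
\le-\tfrac\lambda2\rho'(V)V-\tfrac\varepsilon2|H\T\nabla h(z)|^2 .
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{th:rec}
(a) Under the stated condition on $q$, system \eqref{B} is convexly stabilizable if and only if $f(x,y)$, with input $y$, is convexly stabilizable. The rate is preserved in both directions.

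(b) If $f(x,u)$ is convexly stabilizable by $\kappa$ and the linearization of \eqref{F} is stabilizable, then \eqref{F} is convexly stabilizable. The new feedback can be chosen uniformly as close to $\kappa$ as desired.
\end{theorem}

\begin{proof}
Sufficiency in (a) is \eqref{hess} and \eqref{decB}. For necessity, let $W$ be a convex Lyapunov function of rate $\lambda$ for a closed loop of \eqref{B}. The function $W(x,\cdot)$ is coercive with positive definite Hessian. It therefore has a unique minimizer $\kappa(x)$, which is smooth by the implicit function theorem, and $\kappa(0)=0$. Put $V(x)=W(x,\kappa(x))$. Its Hessian is a Schur complement of $\nabla^2W$, so $V$ is a candidate. At $(x,\kappa(x))$ we have $\nabla_yW=0$ and $\nabla_xW=\nabla V$. Hence $\nabla V\cdot f(x,\kappa(x))=\dot W\le-\lambda V$.

Part (b) follows from \eqref{decF} and Lemma~\ref{l:scale}(ii), since $H\T$ is injective.
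\end{proof}

\begin{theorem}\label{th:main}
Each of the following systems has a smooth feedback $u=\kappa(x)$, a candidate $V$ and a rate $\lambda>0$, all independent of $\alpha$, such that \eqref{MLS} holds for every $\alpha\in(0,1]$ and every initial state.
\begin{enumerate}
\item[(a)] Any strict-feedback system \eqref{SF}. The rate $\lambda$ can be prescribed.
\item[(b)] Any strict-feedforward system \eqref{FF} with stabilizable linearization. Any positive bound on $\sup|\kappa|$ can be prescribed.
\item[(c)] Any system built from the empty system by finitely many extensions \eqref{B} and \eqref{F}, in any sequence, each satisfying the condition stated for it.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:rec} and Lemma~\ref{l:scale}(i) give (c). System \eqref{SF} arises by adding $x_1,\dots,x_n$ through \eqref{B}, with $\psi=(v-f_i)/g_i$, and each step preserves the rate. System \eqref{FF} arises by adding $x_n,\dots,x_1$ through \eqref{F}. Each intermediate linearization is a quotient of the full one and is therefore stabilizable. The $n$ terms \eqref{vF} can each be made as small as desired.
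\end{proof}

\begin{remark}[Unequal orders and orders above one]
Suppose the $i$th equation of \eqref{SF} has a known rational Caputo order $m_i/m>0$, of any size. Replace it by a chain of $m_i$ equations of order $1/m$, with states $\xi_{i,0}=x_i$ and $\xi_{i,j+1}=\mathcal D^{1/m}\xi_{i,j}$. The initial value of $\xi_{i,j}$ is $x_i^{(j/m)}(0)$ if $j/m$ is an integer, and zero otherwise. Repeated integration shows that the two systems have the same solutions. The new system again has the form \eqref{SF}, so Theorem~\ref{th:main}(a) applies. The feedback now uses all the $\xi_{i,j}$, which are determined by the past of $x$, so it is not memoryless in $x$.
\end{remark}

\section{Adaptive Controller Design and Stability Analysis}\label{s:ad}

\subsection{Adaptive Controller Design}

We turn to \eqref{UP} under Assumption~\ref{as}. Let $k\ge0$ be the adaptive gain. In the analysis only, put $\Delta=\max\{\Theta-k,0\}$. We construct candidates $V_i(\bar x_i,k)$ and smooth virtual controls $\kappa_i(\bar x_i,k)$ with $\kappa_i(0,k)=0$. They will depend only on the $\varphi_j$. Define
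\[
z_1=x_1,\qquad z_i=x_i-\kappa_{i-1},\qquad p_i=h'(z_i),\qquad F_i=(x_2+f_1,\dots,x_i+f_{i-1},\kappa_i+f_i).
\]
The properties to be propagated are
\begin{equation}\label{H}
\partial_kV_i\le0,\qquad \frac{\partial V_i}{\partial x_i}=\mu_i(k)p_i,\qquad \nabla V_i\cdot F_i\le-\lambda_iV_i+Q_i(k).
\end{equation}
Here $\lambda_i>0$ and $0<\mu_i\le e^{-k}$. The function $Q_i\ge0$ may depend on $\Theta$, is bounded, and vanishes for $k\ge\Theta$.

\emph{Step 1:} Let $V_1=e^{-k}h(x_1)$ and $\kappa_1=-(1+k\varphi_1)x_1-p_1\varphi_1^2x_1^2$. Since $\Theta\le k+\Delta$,
\[
p_1(\kappa_1+f_1)\le-p_1x_1-p_1^2\varphi_1^2x_1^2+\Delta|p_1\varphi_1x_1|\le-h(x_1)+\Delta^2 .
\]
Thus \eqref{H} holds with $\lambda_1=1$ and $Q_1=\Delta^2$.

\emph{Step $i$ ($2\le i\le n$):} Write $V,\kappa,\lambda,Q$ for the objects of Step $i-1$, and let $\partial_j=\partial/\partial x_j$. Because $\partial_k\kappa(0,k)=0$, the quotient $|\partial_k\kappa|^2/V$ is locally bounded. By Lemma~\ref{l:weight}, choose a weight with
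\[
c(k)c(V)>|\nabla^2\kappa|/\ell_V+|\partial_k\kappa|^2/V ,
\]
and put
\[
W=c(k)\rho(V)+h(z_i),\qquad V_i=\frac{e^{-k}}{c(k)}\,W .
\]
As in \eqref{hess}, these are candidates. We have $p_i^2\le2h(z_i)$ and $|\partial_k\kappa|^2\le c(k)\rho(V)$. Hence
\[
\partial_kW\le c'(k)\rho(V)+\tfrac12p_i^2+\tfrac12|\partial_k\kappa|^2\le\Big(\frac{c'(k)}{c(k)}+1\Big)W ,
\]
which gives $\partial_kV_i\le0$. The second property in \eqref{H} holds with $\mu_i=e^{-k}/c(k)$.

The uncertain term at this step is $R=f_i-\sum_{j<i}(\partial_j\kappa)f_j$. It satisfies $|R|\le\Theta\Phi|\bar x_i|$, where $\Phi=\varphi_i+\sum_{j<i}\varphi_j\sqrt{1+(\partial_j\kappa)^2}$. Choose a smooth function
\[
N_i(\bar x_i,k)\ge\Phi^2|\bar x_i|^2\Big(1+\frac{k^2}{\lambda W}\Big),
\]
which is possible because the right side is locally bounded. Young's inequality gives
\[
|p_iR|\le(k+\Delta)|p_i|\Phi|\bar x_i|\le\tfrac\lambda4W+N_ip_i^2+\Delta^2 .
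\]
Define
\begin{equation}\label{ki}
\kappa_i=\sum_{j<i}(\partial_j\kappa)x_{j+1}-\lambda z_i-N_ip_i-\sqrt{1+z_i^2}\;c(k)\rho'(V)\,\partial_{i-1}V .
\end{equation}
The cross term cancels as in \eqref{decB}, and
\[
\nabla W\cdot F_i\le c(k)\rho'(V)(-\lambda V+Q)-\lambda h(z_i)+\tfrac\lambda4W+\Delta^2 .
\]
Distinguishing the cases $V\ge2Q/\lambda$ and $V<2Q/\lambda$ gives $\rho'(V)Q\le\frac\lambda2\rho'(V)V+Q\rho'(2Q/\lambda)$. Therefore \eqref{H} holds with $\lambda_i=\lambda/4$ and $Q_i=Q\rho'(2Q/\lambda)+\Delta^2$.

\emph{Control law:} By Lemma~\ref{l:weight}, choose a weight $M$ with $M(k)\ge k$ and
\begin{equation}\label{low}
\min\{|x|,|x|^2\}\le M(k)V_n(x,k).
\end{equation}
Let $\sg(z,\epsilon)=z/\sqrt{z^2+\epsilon^2}$, as in \cite{zuo,lwz}. Let $\sigma(x)=\exp(-1/|x|^2)$ with $\sigma(0)=0$. The controller is
\begin{equation}\label{ctrl}
u=\frac{\kappa_n(x,k)-k\sg(z_n,e^{-t})}{g(x)},\qquad
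\frac{dk}{dt}=\frac{e^{-M(k)}}{1+M'(k)}\,\sigma(x),\quad k(0)\ge0 .
\end{equation}
It is smooth in $(t,x,k)$ and contains no fractional operator.

\subsection{Main Result}

\begin{theorem}\label{th:ad}
Under Assumption~\ref{as}, every solution of \eqref{UP}, \eqref{ctrl} is global. The signals $x$, $k$ and $u$ are bounded, $k$ converges, and $x(t)\to0$.
\end{theorem}

\begin{proof}
Since $z\sg(z,\epsilon)\ge|z|-\epsilon$ and $k\mu_n\le1$,
\[
\mu_np_n\big(d-k\sg(z_n,e^{-t})\big)\le\frac{\mu_n}{\sqrt{1+z_n^2}}\big((\Theta-k)|z_n|+ke^{-t}\big)\le\Delta+e^{-t}.
\]
The gain is $C^1$ and nondecreasing. By \eqref{H}, Lemma~\ref{l:comp} applies to $U(t,x)=V_n(x,k(t))$, with $\lambda=\lambda_n$ and the bounded function $\eta=Q_n(k)+\Delta+e^{-t}$. By \eqref{ml}, $V_n$ is bounded along the solution. The update law gives $\frac d{dt}e^{M(k)}\le1$, so
\begin{equation}\label{slow}
k(t)\le M(k(t))\le\log\big(e^{M(k(0))}+t\big).
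\end{equation}
Together with \eqref{low}, this excludes finite escape.

Suppose that $k$ is unbounded. Then $k\ge\Theta$ eventually, so $\eta(t)\le Ce^{-t}$ for some $C$. Splitting the convolution at $t/2$ and using \eqref{ml},
\[
(G_\lambda*\eta)(t)\le\frac C\lambda\big(e^{-t/2}+e_\lambda(t/2)\big)=O(t^{-\alpha}).
\]
Hence $V_n=O(t^{-\alpha})$. By \eqref{low} and \eqref{slow}, $|x|^2=O(t^{-\alpha}\log t)$. Then $\sigma(x(t))$ is integrable and $k$ is bounded, a contradiction.

So $k$ is bounded and converges. By \eqref{low}, $x$ is bounded, and so are $u$ and $\D x$. The factor multiplying $\sigma$ in \eqref{ctrl} stays bounded below, so $\int_0^\infty\sigma(x(t))\,dt<\infty$. Finally,
\[
x=x(0)e_1+G_1*(\D x+x)
\]
is uniformly continuous, because $G_1$ is integrable. The classical Barbalat lemma gives $\sigma(x(t))\to0$, that is, $x(t)\to0$.
\end{proof}

\begin{remark}[Tracking]
Take the plant of \cite{lwz} with $\alpha$ and $\theta_1,\dots,\theta_{n-1}$ known. For a reference $r$, put $x_1^*=r$ and $x_{i+1}^*=\D x_i^*-f_i(\bar x_i^*)$ for $i<n$. Suppose each $x_i^*$ has the form $x_i^*(0)+\I w_i$, with $x_i^*$ and $w_i$ bounded. Then $x-x^*$ satisfies \eqref{UP} and Assumption~\ref{as}, apart from a known time dependence in $g$ that the control cancels. Theorem~\ref{th:ad} gives global asymptotic tracking with bounded signals, for unknown $\theta_n$ and $d$. Tracking with unknown unmatched parameters is not claimed.
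\end{remark}

\section{Necessity of Convexity}\label{s:conv}

For the exact Caputo derivative, convex Lyapunov functions are not necessary: a linear system can be stable without being Hurwitz \cite{diethelm}. We show that they become necessary when the memory kernel is uncertain.

Fix $\alpha\in(0,1)$. Let $\mathcal L_\alpha$ be the class of operators
\begin{equation}\label{L}
Lx(t)=\lim_{\tau\downarrow0}\int_{-\infty}^{t-\tau}a(t,s)\,\frac{x(t)-x(s)}{(t-s)^{1+\alpha}}\,ds ,
\end{equation}
where $a$ is measurable and $0<\inf a\le\sup a<\infty$; compare \cite{acv}. By \eqref{marchaud}, the Caputo derivative corresponds to $a=\alpha/\Gamma(1-\alpha)$ and a constant history.

A \emph{$\delta$-solution} is a continuous $x:(-\infty,T)\to\R^n$, with $0<T\le\infty$, such that for some $L\in\mathcal L_\alpha$ the limit \eqref{L} exists and $|Lx(t)-F(x(t))|\le\delta$ for all $t\in(0,T)$. Its \emph{history} is its restriction to $(-\infty,0]$. A \emph{body} is a compact convex set with $0$ in its interior, and $B_r$ is the closed ball of radius $r$ about $0$.

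\begin{definition}
A vector field $F$ is \emph{robustly stable from a body $S$} at order $\alpha$ if:
\begin{enumerate}
\item[(R1)] for some $\delta_0>0$, all $\delta_0$-solutions with history in $S$ lie in one bounded set;
\item[(R2)] for each $r>0$ there is $\delta>0$ such that every $\delta$-solution with history in $S$ and $T=\infty$ satisfies $\limsup_{t\to\infty}|x(t)|\le r$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:conv}
Let $F$ be continuous with $F(0)=0$, and let $S$ be a body. The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is robustly stable from $S$ at some order $\alpha\in(0,1)$.
\item[(b)] $F$ is robustly stable from $S$ at every order $\alpha\in(0,1)$.
\item[(c)] There is a smooth convex $V\ge0$ on $\R^n$, with $V(0)=0$ and $V<1$ on $S$, such that $\{V\le1\}$ is compact and $\nabla V\cdot F<0$ on $\{V\le1\}\setminus\{0\}$.
\end{enumerate}
If these hold, $F$ is smooth and $F'(0)$ is Hurwitz, then $V$ can be chosen to be a candidate with $\nabla V\cdot F\le-\lambda V$ on $\{V\le1\}$ for some $\lambda>0$.
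\end{theorem}

\begin{proof}
\emph{(c) implies (b).} Fix $\beta\in(0,1)$. On $\{\beta\le V\le1\}$ we have $\nabla V\cdot F\le-m<0$ and $|\nabla V|\le C$ for some constants. Take a $\delta$-solution with history in $S$, where $\delta=m/(2C)$. Let $b(t)$ be continuous, equal to $1$ for $t\le0$, affine on $[0,T_1]$, and equal to $\beta$ for $t\ge T_1$.

Suppose that $V(x(t))=b(t)$ for a first time $t>0$. For $s<t$, convexity gives
\[
\nabla V(x(t))\cdot(x(t)-x(s))\ge b(t)-b(s)\ge-\min\{1,(t-s)/T_1\}.
\]
Hence $\nabla V\cdot Lx(t)\ge-(\sup a)\,T_1^{-\alpha}/(\alpha(1-\alpha))$. For large $T_1$ this contradicts $\nabla V\cdot Lx(t)\le-m/2$. So $V(x(t))<b(t)$ throughout. Since $V$ vanishes only at $0$, this proves (R1) and (R2).

Clearly (b) implies (a). We prove that \emph{(a) implies (c)} in five steps. All polytopes below are bodies.

\emph{Step 1: Extensions.} A \emph{$\delta$-extension} of a polytope $P$ is the convex hull of $P$ and a \emph{tip} $y+\tau w$, where
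\[
y\in\inte P,\qquad\tau>0,\qquad|w-F(y+sw)|<\delta\quad(0\le s\le\tau).
\]
A \emph{chain} is a finite succession of extensions. A chain that starts from $P$ can be repeated, with the same tips, from any larger polytope. So for a body $K$, the polytopes reached by chains from polytopes inside $K$ form a directed family. Let $\G(K)$ be the closure of their union. It is convex, contains $K$, and is increasing in $K$. Every compact subset of its interior lies in one member of the family.

Call a body $K$ \emph{$\delta$-inward} if $p\cdot F(x)\le-\delta$ for every $x\in\partial K$ and every unit outer normal $p$ at $x$. We need two facts.

(G1) If $\G(K)$ is bounded, it is $\delta$-inward. Otherwise, for some boundary point $x$ and normal $p$, there is $w$ with $|w-F(x)|<\delta$ and $p\cdot w>0$. Take $\tau$ small, and then an interior point $y$ close enough to $x$. These data define an extension with $p\cdot(y+\tau w)>p\cdot x$, which is impossible.

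(G2) If $K\subset K'$ and $K'$ is $\delta$-inward, then $\G(K)\subset K'$. Indeed, suppose an extension segment from $y\in\inte K'$ reaches $\partial K'$ at $x$, with normal $p$. Then $0<p\cdot w<p\cdot F(x)+\delta\le0$.

\emph{Step 2: Chains give solutions.} To an extension of $P$, associate the polygonal loop $0\to y\to y+\tau w\to0$, traversed in unit time at constant speed. Suppose a path runs through this loop and the convex hull of its past contains $P$. At each time of the loop,
\begin{equation}\label{cone}
\operatorname{dist}\big(F(x(t)),\ \operatorname{cone}\{x(t)-x(s):s<t\}\big)<\delta ,
\end{equation}
where the cone consists of finite nonnegative combinations. On the leg from $y$ to the tip, with $y$ excluded, the cone contains $w$. At all other times $x(t)$ is interior to the convex hull of its past, and the cone is $\R^n$.

A bounded Lipschitz path satisfying \eqref{cone} on $[0,T]$, with $T$ finite, is a $\delta$-solution. To see this, fix $t_0$ and choose a combination as in \eqref{cone}. Spread its finitely many lags $t_0-s$ over short intervals. This gives a bounded $a_0\ge0$ with compact support in $(0,\infty)$ such that
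\[
\Big|\int_0^\infty a_0(\tau)\frac{x(t)-x(t-\tau)}{\tau^{1+\alpha}}\,d\tau-F(x(t))\Big|<\delta
\]
at $t=t_0$. By continuity, the inequality holds with some slack near $t_0$. Cover $[0,T]$ by finitely many such neighbourhoods, and patch the functions $a_0(t-s)$ together to define $a(t,s)$. Then add a small positive constant to $a$. This changes $Lx$ by a uniformly small amount, since the path is bounded and Lipschitz.

The same holds for $T=\infty$ if the path is eventually periodic and \eqref{cone} eventually holds with $s$ in the preceding period. One then repeats $a$ periodically.

Given a chain from a polytope $P\subset S$, choose a Lipschitz history in $P$ that visits its vertices and ends at $0$. Then run through the loops of the chain in order. This is a $\delta$-solution that visits every tip. By (R1), $\G(S)$ is bounded for $\delta\le\delta_0$.

\emph{Step 3: Descent.} Fix $r>0$, and let $\delta\le\delta_0$ be as in (R2). Let $K_0\subset\G(S)$ be $\delta$-inward, let $0<\theta<1$, and put $K_{j+1}=\G(\theta K_j)$. By (G1) and (G2), each $K_j$ is $\delta$-inward and
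\begin{equation}\label{nest}
\theta K_j\subset K_{j+1}\subset K_j .
\end{equation}
We claim that $K_\infty=\bigcap_jK_j$ is contained in $B_r$.

A $\delta$-inward body contains every ball about $0$ on which $|F|<\delta$, so $K_\infty$ is a body. Fix $\theta<\theta'<1$. For large $j$ we have $\theta K_j\subset\theta'K_\infty$, and hence $K_\infty\subset\G(\theta'K_\infty)$.

If the claim fails, choose a polytope $P\not\subset B_r$ with $\theta'K_\infty\subset P\subset\inte K_\infty$. Then $P\subset\inte\G(P)$. So some chain leads from $P$ to a polytope $P'$ with $P\subset\inte P'$. Every vertex of $P'$ is a tip of this chain, and at least one lies outside $B_r$. Also $P\subset\inte\G(S)$, so a second chain leads from a polytope in $S$ to one containing $P$.

Run through the loops of the second chain once, and then through those of the first chain periodically. The convex hull of one full period contains $P'$. Thus, after the first period, \eqref{cone} holds with $s$ in the preceding period. By Step 2 we have a $\delta$-solution with history in $S$ and $\limsup|x(t)|>r$. This contradicts (R2) and proves the claim.

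\emph{Step 4: Bodies shrinking to the origin.} Take $r_m\downarrow0$ with $B_{2r_1}\subset S$, and decreasing $\delta_m\le\delta_0$ as in (R2). Let $K_0=\mathcal G_{\delta_1}(S)$. Choose $\theta_m<1$ so close to $1$ that
\begin{equation}\label{collar}
|F(sx)-F(x)|\le\delta_m/2\qquad(x\in K_0,\ \ \theta_m^3\le s\le\theta_m^{-3}).
\end{equation}
For $m=1,2,\dots$, iterate Step 3 with $(\delta_m,\theta_m)$, at least once, until the body lies in $B_{2r_m}$. That body is inside $S$ and is $\delta_{m+1}$-inward, so the next stage can start from it. We obtain one sequence $K_0\supset K_1\supset\cdots$ with intersection $\{0\}$. Each $K_j$ has a pair $(\delta,\theta)$ for which it is $\delta$-inward and \eqref{nest} and \eqref{collar} hold.

\emph{Step 5: The Lyapunov function.} Let $\nu$ be the Minkowski gauge of $K_j$. Where it exists, $\nabla\nu(x)$ is an outer normal at $x/\nu(x)$, of length at least $1/\max_{K_0}|x|$. By \eqref{collar}, $\nabla\nu\cdot F$ is bounded above by a negative constant almost everywhere on $\{\theta^3\le\nu\le\theta^{-3}\}$. Mollification gives a smooth convex $\tilde\nu$, uniformly as close to $\nu$ as we wish, with $\nabla\tilde\nu\cdot F<0$ on $\{\theta^2\le\nu\le\theta^{-2}\}$.

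Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$. Put $U_j=\chi(\tilde\nu-\theta^{3/2})$. For a close enough approximation, $U_j$ is smooth, convex and nonnegative, vanishes near $0$, and satisfies
\[
\nabla U_j\cdot F\le0\ \text{ on }\theta^{-1}K_j,\qquad
\nabla U_j\cdot F<0\ \text{ on }\theta^{-1}K_j\setminus\inte K_{j+1}.
\]
With $\Omega=\theta_1^{-1}K_0$, we can also ensure that $\max_{K_0}U_0<\inf_{\R^n\setminus\Omega}U_0$.

Set $V_0=U_0$ and $V_{j+1}=V_j+\varepsilon_{j+1}U_{j+1}$. Suppose $\nabla V_j\cdot F$ is nonpositive on $\Omega$ and negative on the compact set $\Omega\setminus\inte K_{j+1}$, as is the case for $j=0$. For small $\varepsilon_{j+1}>0$,
\[
\nabla V_{j+1}\cdot F\le(1-2^{-j-1})\,\nabla V_j\cdot F\qquad\text{on }\Omega .
\]
Outside $\inte K_{j+1}$ this follows from compactness, and on $K_{j+1}$ from the signs. The induction hypothesis then holds for $j+1$.

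Take the $\varepsilon_j$ so small that $V_j$ converges locally uniformly, with all derivatives, to a function $V$ with $\max_{K_0}V<\inf_{\R^n\setminus\Omega}V$. Since $\prod_{j\ge0}(1-2^{-j-1})>0$, we have $\nabla V\cdot F<0$ on $\Omega\setminus\{0\}$. Scale $V$ so that $1$ lies strictly between this maximum and this infimum. This proves (c).

For the last assertion, add to $V$ a small multiple of a quadratic Lyapunov function of $F'(0)$. The sum is a candidate. Its derivative along $F$ is at most a negative multiple of $|x|^2$ near $0$, and it remains negative on the rest of $\Omega$. The assertion follows by compactness.
\end{proof}

In particular, the closed loops of Theorem~\ref{th:main} are robustly stable from every body, at every order in $(0,1)$. We also obtain a backstepping theorem in which no Lyapunov function appears. Call a smooth system \emph{semiglobally robustly stabilizable} if, for each ball $S$ about $0$, some smooth feedback vanishing at $0$ makes the closed loop robustly stable from $S$, with Hurwitz linearization.

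\begin{corollary}
Under the stated condition on $q$, system \eqref{B} is semiglobally robustly stabilizable if and only if $f(x,y)$, with input $y$, is.
\end{corollary}

\begin{proof}
Let $S$ be a ball in the $(x,y)$ space. Take $\kappa$ for its projection, and take $V$ from the last assertion of Theorem~\ref{th:conv}. Use \eqref{W} and \eqref{vB} with the weight multiplied by a large constant. Then $W<\rho(1)$ on $S$, and $W\le\rho(1)$ implies $V\le1$. So \eqref{decB} holds on $\{W\le\rho(1)\}$. This gives (c) for $W/\rho(1)$, and it makes the linearization Hurwitz.

Conversely, take $W$ from Theorem~\ref{th:conv} for the extended system, and minimize over $y$ as in Theorem~\ref{th:rec}(a). The resulting $V$ is below $1$ on the projection of $S$ and satisfies $\nabla V\cdot f(x,\kappa(x))\le-\lambda V$ on $\{V\le1\}$.
\end{proof}

\section{A Second-Order Example}\label{s:ex}

Take the second-order example of \cite{lwz} with known parameters and no disturbance. After the matched nonlinearity is cancelled, it reads
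\begin{equation}\label{ex}
\D x_1=x_2-bx_1^2,\qquad\D x_2=v,\qquad b=0.4 .
\end{equation}
For $c_1,c_2>0$, put $\kappa(x_1)=-c_1x_1+bx_1^2$ and $z=x_2-\kappa(x_1)$. We compare
\begin{align}
v&=-x_1-c_2z+\kappa'(x_1)(x_2-bx_1^2),\label{old}\\
v&=-x_1\sqrt{1+z^2}-c_2z+\kappa'(x_1)(x_2-bx_1^2).\label{new}
\end{align}
Law \eqref{old} is classical backstepping and is globally stabilizing for $\alpha=1$. It is also the law of \cite{lwz} with exact parameters and the adaptive terms switched off.

\begin{proposition}\label{pr}
Let $0<\alpha<1$ and $c_1,c_2>0$. Under \eqref{old}, the solution from $(0,w_0)$ escapes to infinity before time $1$ if $w_0$ is large enough. Under \eqref{new}, every solution is global, and $W=\frac12x_1^2+h(z)$ satisfies
\[
W(x(t))\le W(x(0))\,E_\alpha\big(-\min\{2c_1,c_2\}\,t^\alpha\big).
\]
\end{proposition}

\begin{proof}
Since $|\kappa''|=0.8<1$, \eqref{hess} shows that $W$ is a candidate. Under \eqref{new}, $\dot W=-c_1x_1^2-c_2zh'(z)$. Lemma~\ref{l:comp} gives the estimate.

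For \eqref{old}, write $x=x_1$ and $w=x_2-bx^2$, so that $x=\I w$. With $a_0=1+c_1c_2$ and $a_1=c_1+c_2$, the law is $v=-a_0x-a_1w+2bxw$. Integrating the second equation of \eqref{ex} gives
\begin{equation}\label{volt}
\D x+a_1x=w_0-a_0\I x+b\big(2\I(xw)-x^2\big).
\end{equation}
For $x\in C^1$ with $x(0)=0$, formula \eqref{marchaud} yields
\[
\Gamma(1-\alpha)\big(2x\,\D x-\D(x^2)\big)=\frac{x(t)^2}{t^\alpha}+\alpha\int_0^t\frac{(x(t)-x(s))^2}{(t-s)^{1+\alpha}}\,ds .
\]
Hence $2\I(xw)-x^2\ge\I(x^2)/\Gamma(1-\alpha)$ for $t\le1$. This extends to our solution by the approximation used in Lemma~\ref{l:comp}.

Put $\beta=b/\Gamma(1-\alpha)$ and $w_1=w_0-a_0^2/\beta$, and assume $w_1>0$. We have $\beta x^2-a_0x\ge\frac\beta2x^2-\frac{a_0^2}{2\beta}$, and $\I1\le2$ on $[0,1]$. So \eqref{volt} gives
\[
\D x+a_1x\ge w_1+\tfrac\beta2\I(x^2)\qquad(t\le1).
\]
The kernels $G_{a_1}$ and $t^{\alpha-1}/\Gamma(\alpha)$ are bounded below on $(0,1]$ by some $m>0$. With $\gamma=m^2\beta/2$, it follows that
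\[
x(t)\ge y(t):=mw_1t+\gamma\int_0^t(t-s)x(s)^2\,ds\qquad(t\le1).
\]
Thus $y''\ge\gamma y^2$ and $y'>0$, so $(y')^2\ge m^2w_1^2+\frac23\gamma y^3$. If the solution exists on $[0,t]$ with $t\le1$, then
\[
t\le\int_0^\infty\big(m^2w_1^2+\tfrac23\gamma y^3\big)^{-1/2}\,dy .
\]
The right side tends to zero as $w_0\to\infty$.
\end{proof}

Under \eqref{old}, the pair $(x_1,z)$ obeys a linear system forced by the chain-rule remainder. That remainder is therefore unbounded along the escaping solutions. The proposition does not analyse the full adaptive loop of \cite{lwz}. It shows that boundedness of the remainder cannot be taken for granted, even for an exactly known quadratic plant.

\section{Conclusion}\label{s:end}

Backstepping and forwarding can be arranged to preserve convexity of the Lyapunov function. This gives smooth global stabilizers, independent of the commensurate order in $(0,1]$, for strict-feedback systems and for strict-feedforward systems with stabilizable linearization. It also gives an adaptive regulator under Assumption~\ref{as}. On compact convex sets of histories, convexity is exactly what robustness to the memory kernel and to small disturbances requires. Memoryless stabilization at unequal orders or at orders above one, and exact tracking with unknown unmatched parameters, are not covered by the present results.

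\end{document}
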